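# Doubly exponential complexity of a globally convergent variable metric method for convex nonsmooth minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case complexity of the variable metric method of Lukšan and Vlček, run without stopping tolerances, is determined for convex Lipschitz functions with a bounded level set. Accuracy $\varepsilon$ is always reached within $\exp(O(\varepsilon^{-2}))$ descent steps and $\exp\exp(O(\varepsilon^{-2}))$ function evaluations. As $\varepsilon\to0$, both orders are attained in three variables with the published parameter values, stepsize selection and matrix scaling. A variant with unit stepsizes and prescribed positive nonincreasing corrections converges for all such functions and all choices of subgradients if and only if the corrections have an infinite sum.

## Keywords

Nonsmooth minimization, convex minimization, variable metric methods, null steps, worst-case complexity

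## 1 Introduction

This paper concerns the number of evaluations that a variable metric (VM) method needs to minimize a convex function $f:\mathbb R^N\to\mathbb R$ with accuracy $\varepsilon$. One evaluation returns $f(y)$ and a subgradient $g(y)\in\partial f(y)$. Given a starting point $x_1$, we denote by $\mathcal F_N$ the class of convex 1-Lipschitz functions whose level set $\{x\,|\,f(x)\le f(x_1)\}$ has diameter at most 1. The minimum value is $f^*$, and arithmetic is exact.

On this class the subgradient method needs $O(\varepsilon^{-2})$ evaluations. The proximal bundle method with a constant weight needs $O(\varepsilon^{-3})$ (see Kiwiel 2000, and for refinements Du and Ruszczyński 2017 and Díaz and Grimmer 2023). Standard VM methods have no such guarantee. The scaled memoryless BFGS method can fail on a convex function with two linear pieces (Asl and Overton 2021), and the full BFGS method can fail on one with four pieces (Xie 2026).

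Lukšan and Vlček 1998 obtained a globally convergent VM method that avoids the quadratic programming subproblems of bundle methods. It aggregates three subgradients, uses the symmetric rank one (SR1) update in null steps, and adds a vanishing correction $\varrho_kI$ when the matrix becomes too small. After descent steps the matrix is scaled or updated by the BFGS formula, with no upper bound imposed. This scheme underlies the methods of Vlček and Lukšan 2001 and Haarala, Miettinen and Mäkelä 2007, which have different safeguards and are not analysed here. Another convergent VM framework is given in Curtis, Robinson and Zhou 2020.

The convergence proof of Lukšan and Vlček has two unusual features. Its only source of progress in descent steps is the divergence of the harmonic series. It also needs the matrices to be bounded only within one sequence of null steps. We ask whether the method can really be as slow as this proof allows. We know of no previous complexity bound for it, upper or lower.

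Each feature turns out to cost one exponential. With the stopping tolerances removed, the worst case over $\mathcal F_3$ for the published implementation is

$$\exp(\Theta(\varepsilon^{-2}))\ \text{ descent steps},\qquad \exp\exp(\Theta(\varepsilon^{-2}))\ \text{ evaluations}.$$

In our example, SR1 updates shrink the matrix in a plane almost to the size of the correction. Scalings then alternate with further SR1 updates, so that the eigenvalue belonging to the third variable grows geometrically. When this variable finally enters the subgradients, the method's own safeguard rejects the update that would reduce the large eigenvalue.

The example depends on $\varepsilon$, and the result is asymptotic. Its subgradients are so small that the method's curvature test rejects every BFGS update. A second example, for unit stepsizes and prescribed nonincreasing corrections, shows that the collapse to the correction does not depend on this test or on the scaling rule.

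The closest results we know concern smooth nonconvex trust region methods whose model Hessians may grow linearly. A harmonic series drives the convergence proof there too (Powell 1984), and Diouane, Habiboullah and Orban 2024 show that the resulting single exponential bound is sharp. Their matrices can be chosen for the example, whereas ours must be produced by the algorithm. We build the objective function from the answers given to the algorithm, following the resisting oracle idea of Nemirovski and Yudin 1983.

Section 2 recalls the method and Section 3 gives the upper bounds. Section 4 contains the matching example, and Section 5 treats other correction parameters.

## 2 Description of the method

The following is Algorithm 1 of Lukšan and Vlček 1998, with $H_1=I$ and zero final tolerance. We omit the indices of quantities that change within an iteration.

**Algorithm 1.**

*Data:* $0<t_{min}<1<t_{max}$, $c_1\in(0,1/2)$, $\varrho\in(0,1)$, an integer $L\ge1$, $\sigma>1$ and $\tau>0$.

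*Step 0: Initiation.* Evaluate $f(x_1)$ and $g_1\in\partial f(x_1)$. Put $H_1=I$, $\varrho_1=\varrho$, $\gamma=1$, $i_S=n_S=0$, $k=1$.

*Step 1: New iteration.* Put $H=H_k$, $\tilde g=g_k$, $\tilde\alpha=0$, $n_C=i_U=0$.

*Step 2: Correction.* If $\tilde g^TH\tilde g+2\tilde\alpha<\varrho_k|\tilde g|^2$, or if $n_C\ge L$ and $i_U=1$, add $\varrho_kI$ to $H$ and increase $n_C$ by one. Put $w=\tilde g^TH\tilde g+2\tilde\alpha$. Stop if $w=0$.

*Step 3: Trial.* Put $d=-H\tilde g$ and choose $t\in[t_{min},t_{max}]$ and $s\ge0$. If $s<\sigma$, replace $\gamma$ by $(2\gamma+\max[1,s])/3$. Evaluate $f(y)$ and $g\in\partial f(y)$ at $y=x_k+td$, increase $n_S$ by one and put $u=g-g_k$. If $f(y)-f(x_k)\le-c_1tw$, go to Step 6.

*Step 4: Null step.* Put $\alpha=(f(x_k)-f(y))/t+d^Tg$. Among the convex combinations
$$(\tilde g_+,\tilde\alpha_+)=\lambda_1(g_k,0)+\lambda_2(g,\alpha)+\lambda_3(\tilde g,\tilde\alpha),$$
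take one that minimizes $\tilde g_+^TH\tilde g_++2\tilde\alpha_+$.

*Step 5: SR1 update.* Put $v=Hu-td$. If $\tilde g^Tv<0$, and either $n_C<L$ or
$$\varrho_k|\tilde g_+|^2\le(\tilde g_+^Tv)^2/u^Tv\quad\text{and}\quad N\varrho_k\le|v|^2/u^Tv,\tag{2.1}$$
replace $H$ by $H-vv^T/u^Tv$ and put $i_U=1$. Otherwise put $i_U=0$. Replace $(\tilde g,\tilde\alpha)$ by $(\tilde g_+,\tilde\alpha_+)$ and go to Step 2.

*Step 6: Descent step.* Put $x_{k+1}=y$, $g_{k+1}=g$ and
$$\varrho_{k+1}=\varrho\min[|\tilde g|,1/|\tilde g|]/(k+1).\tag{2.2}$$
Determine $H_{k+1}$ as follows, increase $k$ by one and go to Step 1.

- *Extrapolation.* If $u=0$ and $t<t_{max}/2$, then $H_{k+1}=H$ and the next stepsize is $2t$.
- *Scaling.* Otherwise increase $i_S$ by one if $\gamma>1$. If now $\gamma>\sqrt\sigma$, $n_S>3$ and $i_S>1$, put $H_{k+1}=\gamma H$, $n_S=i_S=0$ and replace $\gamma$ by $\sqrt\gamma$.
- *BFGS update.* In the remaining case $H_{k+1}=H$ if $u^Td\le\tau|d|$. Otherwise $H_{k+1}=VHV^T+t\,dd^T/u^Td$, where $V=I-du^T/u^Td$.

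By the *published implementation* we mean the following choices from Sections 4 and 5 of the same report, without its additional termination tests. The parameters are
$$t_{min}=10^{-10},\quad t_{max}=10^3,\quad c_1=10^{-4},\quad\varrho=2\cdot10^{-6},\quad L=1,\quad\sigma=100,\quad\tau=10^{-5},$$
together with any fixed step bound $D>0$. The bundle $\mathcal B$ consists of the latest $N+3$ evaluated points other than $x_k$. (Our proof works for any fixed positive bundle size.) Write
$$\ell_z(y)=f(z)+g(z)^T(y-z),\qquad\beta_z=f(x_k)-\ell_z(x_k),\qquad\psi(t)=\max_{z\in\mathcal B}\ell_z(x_k+td).$$
In the first trial of an iteration, $t$ minimizes $\max[f(x_k)-(t-t^2/2)w,\psi(t)]$ on $[t_{min},\min[2,D/|d|]]$. In later trials, it minimizes $\max[f(x_k)+td^T\tilde g,\psi(t)]$ on $[t_{min},\min[1,D/|d|]]$. Finally,
$$s=\min\{\sigma,\ \beta_z/d^T(g(z)-\tilde g)\ |\ z\in\mathcal B,\ d^Tg(z)>0\}.$$

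For $|d|\le D/2$, these rules have two immediate consequences.

**(R1)** If $\psi(1)\le f(x_k)-w/2$ in a first trial, then $t=1$.

**(R2)** If $d^Tg(z)<0$ for all $z\in\mathcal B$, then $s=\sigma$. Moreover, $t\in[1,2]$ in a first trial and $t=1$ in a later one.

## 3 Upper bounds for the method

In this section $f\in\mathcal F_N$, and the choices of $t$, $s$ and the subgradients are arbitrary. We write $\Delta_k=f(x_k)-f^*\le1$. The letters $c,C$ denote positive constants depending only on $N$ and the data of Algorithm 1.

We use the following facts from Lukšan and Vlček 1998 (the comments on Algorithm 1 and Lemmas 1, 3 and 5).

**Lemma 1.** *All matrices $H$ are positive definite, $\alpha,\tilde\alpha\ge0$, and $u^Tv>0$ in every SR1 update. For all $z\in\mathbb R^N$,*
$$f(z)\ge f(x_k)+\tilde g^T(z-x_k)-t_{max}\tilde\alpha.$$
*If $M\ge\max[\tilde g^TH\tilde g,\ g^THg,\ \tilde\alpha]$ in a null step, then*
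$$\tilde g_+^TH\tilde g_++2\tilde\alpha_+\le w-(1-2c_1)^2w^2/(16M).$$

Taking a minimizer for $z$ gives $\Delta_k\le|\tilde g|+t_{max}\tilde\alpha$. Step 2 guarantees $w\ge\max[\varrho_k|\tilde g|^2,2\tilde\alpha]$. Thus in every trial
$$|\tilde g|\ge\Delta_k/2\ \Rightarrow\ w\ge\varrho_k\Delta_k^2/4,\qquad|\tilde g|<\Delta_k/2\ \Rightarrow\ w\ge\Delta_k/t_{max}.\tag{3.1}$$

**Lemma 2.** *Let $\Delta_k>0$ and $T_k=\mathrm{Tr}\,H_k+LN$. Then $\mathrm{Tr}\,H\le T_k$ in every trial of the $k$-th iteration, and a descent step occurs within $CT_k/(\varrho_k\Delta_k^2)$ trials.*

**Proof.** Let $w_+,H_+$ belong to the trial that follows a null step. We claim that
$$w_+\le\tilde g_+^TH\tilde g_++2\tilde\alpha_+,\qquad\mathrm{Tr}\,H_+\le\mathrm{Tr}\,H,\tag{3.2}$$
unless one of the first $L$ corrections of the iteration intervenes. This is clear if there is no correction, because the SR1 update decreases $H$. After the $L$-th correction, every trial has $H\succeq\varrho_kI$. A further correction can then occur only directly after an SR1 update, and (2.1) gives (3.2).

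Each of the first $L$ corrections adds at most 1 to $w$ and at most $N$ to the trace. Hence $w\le T_k$ and $\mathrm{Tr}\,H\le T_k$, and Lemma 1 applies with $M=T_k$. Whenever (3.2) holds, we obtain $1/w_+\ge1/w+c/T_k$. On the other hand, $1/w\le4t_{max}/(\varrho_k\Delta_k^2)$ by (3.1). This bounds the length of each of the at most $L+1$ stretches on which (3.2) holds. □

**Theorem 1.** *For every $f\in\mathcal F_N$ and $\varepsilon\in(0,1)$, Algorithm 1 finds $x_k$ with $f(x_k)-f^*\le\varepsilon$ within $\exp(C\varepsilon^{-2})$ descent steps and $\exp\exp(C\varepsilon^{-2})$ evaluations.*

**Proof.** As long as $\Delta_{k+1}>0$, the descent test gives
$$\Delta_{k+1}^{-2}-\Delta_k^{-2}\ge2(\Delta_k-\Delta_{k+1})/\Delta_k^3\ge2c_1t_{min}w/\Delta_k^3,\tag{3.3}$$
where $w$ belongs to the last trial of iteration $k$. Call $k$ exceptional if $|\tilde g|<\Delta_k/2$ in that trial. For exceptional $k$, the right side of (3.3) is at least $c$ by (3.1). If neither $k-1$ nor $k$ is exceptional, then $\varrho_k\ge\varrho\Delta_k/(2k)$ by (2.2), and the right side is at least $c/k$. Therefore $\Delta_{k+1}^{-2}-\Delta_{k-1}^{-2}\ge c/k$ for $k\ge2$. Summing over even $k$ proves the first bound.

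In Step 6 we have $\gamma\le\sigma$, $|u|\le2$ and $|d|\le T_k|\tilde g|\le T_k$. In a BFGS update, $\|V\|\le1+2/\tau$ and $|d|^2/u^Td\le T_k/\tau$. Consequently $T_{k+1}\le CT_k$, so $T_k\le C^k$.

The descent test and the Lipschitz condition give $c_1w\le|d|\le T_k|\tilde g|$. Together with (3.1), this shows that $|\tilde g|\ge c\Delta_k/T_k$ in every descent step, exceptional or not. Thus $\varrho_k\ge\varepsilon C^{-k}$ while $\Delta_k>\varepsilon$. By Lemma 2, iteration $k$ then has at most $C^k\varepsilon^{-3}$ trials. Summing over $k\le\exp(C\varepsilon^{-2})$ proves the second bound. □

## 4 Lower bound for the implementation

In this section we consider the published implementation with $N=3$ and $x_1=0$. Points have coordinates $(X,Z,Y)$, and $\delta>0$ is sufficiently small. We first prescribe the answers given to the algorithm and then show that they come from a convex function.

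Until a final iteration $K$, all evaluated points lie in the plane $Y=0$. Each point $y$ receives a *level* $\zeta_y$ and a *slope* $\xi_y\in[-8,8]$, and the answer is
$$f(y)=\Psi(\zeta_y),\qquad g(y)=\Psi'(\zeta_y)(\xi_y,1,0)^T,\qquad\Psi(\zeta)=\delta(\zeta+\zeta^2/2).$$
The first level is zero. With $\omega_y=\zeta_y-Z_y$, we have the identity
$$f(y)-\ell_z(y)=\tfrac\delta2(\zeta_y-\zeta_z)^2+\Psi'(\zeta_z)\,[\omega_y-\omega_z-\xi_z(X_y-X_z)].\tag{4.1}$$

Levels will never increase, and they will decrease strictly from one basic point $x_k$ to the next. We write $\delta_k=\Psi'(\zeta_{x_k})$. For $k<K$ the matrices will have the form
$$H_k=\begin{pmatrix}h&-hm&0\\-hm&h(1+m^2)&0\\0&0&\Lambda\end{pmatrix},\qquad m\in\{0,-3/2\},\quad h\le\min[1,\Lambda].\tag{4.2}$$
The least eigenvalue of this matrix is at least $h/4$. Initially $h=\Lambda=1$ and $m=0$.

For the moment we make the following assumption, which is verified in Lemma 4.

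**(A)** The levels stay in $[-0.01,0]$, and no correction is made before iteration $K$.

Then $0.99\delta\le\delta_k\le\delta$. There is no extrapolation, because $\delta_{k+1}<\delta_k$. There is no BFGS update, because $|u|\le18\delta<\tau$. In particular, the slope at a new basic point has no influence on Step 6, so we may choose it knowing the new matrix. All directions will have length $O(\delta)$, so (R1) and (R2) apply.

We use local coordinates $(a,b)$ at $x_k$. After choosing a sign, we write points as
$$x_k+h\delta_k(\pm a,\ b\mp ma,\ 0)^T$$
and measure $f-f(x_k)$ in units of $h\delta_k^2$. The leading block of (4.2) becomes the identity. An answer with level $\zeta$ and slope $m\pm\xi$ has the local gradient $(\Psi'(\zeta)/\delta_k)\,e(\xi)$, where
$$e(\xi)=(\xi,1)^T.$$
We call $\xi$ its *local slope*. The descent test, the aggregation, the SR1 formula, (R1), (R2) and the value of $s$ are invariant under this change.

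A *straight step* is an iteration in which $x_k$ has slope $m$, and the trial point receives the same value of $\omega$ as $x_k$. Its direction is $d=-h\delta_k(0,1,0)^T$, so $X$ does not change either.

The construction alternates *runs* $\mathcal R_0,\mathcal R_1,\dots$ of at least six straight steps with *moves* $\mathcal M_1,\mathcal M_2,\dots$. A basic point is assigned to the iteration that starts at it, and the trial point of a null step to the iteration that produces it. Each move uses the local coordinates at its first point $x_k$ and a convex *profile* $\phi$ with $\phi(0)=0$ and $0\in\partial\phi(0)$. The point $(a,b)$ receives the level
$$\zeta_{x_k}+h\delta_k(b+\phi(a))$$
and a local slope in $\partial\phi(a)$. The two adjacent runs will agree with this description as well. Thus, on the *block* $\mathcal R_{i-1}\cup\mathcal M_i\cup\mathcal R_i$, the numbers $\omega_y$ and $\xi_y$ are values and subgradients of one convex function of $X$. The bracket in (4.1) is therefore nonnegative within a block. Since $x_k$ and the bundle lie in a common block, all $\beta_z$ are nonnegative.

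**Lemma 3.** *Suppose that (A) and (4.2) hold. A straight step is a descent step with $t=1$ and $s=\sigma$. After a run with $\gamma\le10$, either of the following moves can be made, and it again leaves $\gamma\le10$.*

*(i) A contraction, with either sign and any $\chi\in[2\cdot10^{-4},1/4]$. It consists of one null step and one descent step, and it leaves $\Lambda$ unchanged. The new local matrix satisfies*
$$e(\xi)^THe(\eta)=\chi+A(\xi+\tfrac32)(\eta+\tfrac32)\quad\text{for all }\xi,\eta,\tag{4.3}$$
*where $A\ge1/4$. For $\chi=1/4$, it replaces $(h,m,\Lambda)$ by $(h/4,\,m\mp3/2,\,\Lambda)$.*

*(ii) An expansion, if $m=0$. It consists of three descent steps and multiplies both $h$ and $\Lambda$ by one factor in $(10,28)$.*

**Proof.** In a straight step, $d^Tg(z)\le-h\delta_k^2=-w$ for all $z\in\mathcal B$, because earlier levels are higher. Hence $t=1$ by (R1) and $s=\sigma$ by (R2). The function value falls by at least $0.99w$.

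(i) Define $\nu\in(3/2,2]$ by $\chi=1-3/(2\nu)$, and take
$$\phi(a)=\max[\tfrac23a,\ -\tfrac32a,\ 1-\nu(a+\tfrac23)].$$
Give $x_k$ the local slope $2/3$. Then $d=-e(2/3)$ and $w=13/9$. The bundle belongs to the preceding run, so $d^Tg(z)\le-1<-w/2$. Thus $t=1$ and $s=\sigma$.

The trial point $(-2/3,-1)$ has the same level as $x_k$. Give it the local slope $-\nu$. This is a null step with $\alpha=2\nu/3-1>0$. The aggregation minimizes $1+(2/3-\lambda(\nu+2/3))^2+2\lambda\alpha$ over $\lambda\in[0,1]$, which gives
$$\tilde g_+=e(\xi_1),\qquad\xi_1=(2\nu-3)/(3\nu+2)\in(0,1/8].$$
We have $v=e(-\nu)$, $\tilde g^Tv=-\alpha<0$ and $u^Tv=\nu(\nu+2/3)$. The SR1 update is therefore made, and it gives (4.3) with $A=2/(3\nu+2)\in[1/4,4/13)$.

Put $r=A(\xi_1+3/2)\in(0,1/2)$. The second direction satisfies
$$d^Te(\xi)=-\chi-r(\xi+\tfrac32).$$
This is negative for all $\xi\ge-\nu$, since $\nu-3/2=\nu\chi\le2\chi$. So (R2) gives $t=1$ and $s=\sigma$. The trial point has $a=-r\in(-2/3,0)$, where $\phi'=-3/2$. This is the local slope required by the next run. Moreover, $b+\phi(a)=d^Te(-3/2)=-\chi$. Since $0.99\chi>13c_1/9\ge c_1w$, this is a descent step. The value of $\gamma$ has not changed, so there is no scaling. For $\chi=1/4$ we have $\nu=2$ and $A=1/4$, which gives the last assertion.

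(ii) Take the plus sign and give $x_k$ the slope 8. Then $w=65$, and (R2) gives $s=\sigma$ and a stepsize $t_0\in[1,2]$. Take
$$\phi(a)=\max[8a,\ 0,\ -\tfrac14(a+8t_0)].$$
The trial point $(-8t_0,-t_0)$ is accepted, because $0.99>65c_1$. Give it the slope $-1/4$.

Let $\kappa=\delta_{k+1}/\delta_k=1-O(\delta)$. In the same coordinates, the next direction is $d=\kappa(1/4,-1)^T$, and $w=17\kappa^2/16$. The bundle point $z=x_k$ has $d^Tg(z)=\kappa>0$ and $\beta_z=64t_0+O(\delta)$. All other bundle points have $d^Tg(z)\le-\kappa$. Hence $t=1$ by (R1), and
$$s=\beta_{x_k}/(\kappa+w)=1024t_0/33+O(\delta)\in[30,63].$$
Since $1\le\gamma\le10$ beforehand, the new $\gamma$ lies in $(10,28)$.

The trial point lies where $\phi=0$, so it is accepted. Give it the slope 0 and make one straight step. By the end of this step the conditions on $n_S$ and $i_S$ have been met. Exactly one scaling has therefore taken place, and it leaves $\gamma<\sqrt{28}$. □

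We now fix the order of the moves. Put
$$n=\lfloor\delta^{-2}\rfloor,\qquad h_*=16^{-n}.$$
Every run has $\lceil C_0(\delta h)^{-1/2}\rceil$ steps unless it is prolonged. Here $C_0\ge1$ is an absolute constant chosen in Lemma 5. A *pair* consists of a contraction with the plus sign, a run, and a contraction with the minus sign. With $\chi=1/4$ in both contractions, it takes $(h,0,\Lambda)$ to $(h/16,0,\Lambda)$.

We start with a run. Whenever a run ends with $m=0$, we proceed as follows.

- If $h<h_*$, we make an expansion.
- If $h\ge h_*$, we prolong the run if necessary until $kh\ge\delta/500$, and then make a pair.

A pair is *counted* if it starts with $h<16h_*$. We stop after the $2^n$-th counted pair. Its second contraction uses $\chi=2\cdot10^{-4}$, and all other contractions use $\chi=1/4$. The final point is $x_K$. It receives the slope 0 and is regarded as the last run.

**Lemma 4.** *Assumption (A) holds, all points up to $x_K$ lie within $0.01$ of the origin, and $K=(1+o(1))\delta16^n/500$. Iteration $K$ starts with a correction. The corrected matrix is diagonal, and its last two entries are $\bar h$ and $\Omega\bar h$, where*
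$$\varrho_K<\bar h<2\varrho_K,\qquad\Omega\ge16^{2^n-1}.$$

**Proof.** The estimates below apply to every initial part of the construction, so they establish (A) by induction.

The first $n$ pairs reduce $h$ from 1 to $h_*$. Afterwards $h_*/16\le h<28h_*$. At most two expansions and one other pair separate consecutive counted pairs, so there are $O(2^n)$ further moves.

Only the first $n+1$ pairs can require a prolongation. Each prolongation has at most $\delta/(500h)$ steps, and thus length at most $\delta^2/500$. An unprolonged run and the following move change the position and the level by $O(\sqrt{\delta h})$. The total change in either is therefore at most
$$(n+1)\delta^2/500+O(\sqrt\delta)\Big(\sum_{i\ge0}2^{-i}+2^n4^{-n}\Big)=1/500+o(1).$$
The number of steps outside prolongations is $O(8^n\delta^{-1/2})$. No prolongation takes $k$ beyond $\lceil\delta16^n/500\rceil$, and this value has been reached when pair $n+1$ starts. This proves the formula for $K$.

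The first iteration has no correction, since $H_1=I$. For $2\le k\le K$, formula (2.2) and $0.99\delta\le|\tilde g|\le9\delta$ give
$$1.98\cdot10^{-6}\delta\le k\varrho_k\le1.8\cdot10^{-5}\delta.\tag{4.4}$$
Our schedule maintains $kh\ge\delta/8000$, so $h/4>\varrho_k$. This excludes a correction whenever the current matrix has the form (4.2). The only other trial before iteration $K$ is the second trial of the last contraction. Let $h$ now denote the value before that contraction, so that $kh\ge\delta/2000$. By (4.3), we have $\tilde g^TH\tilde g\ge\frac9{16}h\delta_k^2$ in that trial, while $|\tilde g|^2\le4\delta_k^2$. Since $h/8>\varrho_k$, there is no correction there either.

Finally, $H_K=\mathrm{diag}(Ah,\chi h,\Lambda)$ and $g_K=\delta_K(0,1,0)^T$. From $h<4h_*$ and (4.4) we get
$$K\chi h\le(1.6\cdot10^{-6}+o(1))\delta<K\varrho_K.$$
So a correction is made, and $\bar h=\chi h+\varrho_K<2\varrho_K\le h$. Expansions preserve $\Lambda/h$, and each earlier pair has multiplied it by 16. Hence $\Omega\ge\Lambda/h\ge16^{2^n-1}$. □

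**Lemma 5.** *If $C_0$ is large enough, then $\ell_z(y)<f(y)$ for any two distinct points $y,z$ evaluated up to and including $x_K$.*

**Proof.** Within a block, both terms in (4.1) are nonnegative. The first is positive unless $y,z$ are the two points of one contraction. For those points the bracket equals $h\delta_k$ times $13/9$ or $2\nu/3-1$, and so it is positive.

Suppose that the points share no block. Then the earlier one lies in $\mathcal R_{i-1}\cup\mathcal M_i$ and the later one in $\mathcal M_j\cup\mathcal R_j$, with $j>i$. Let $h^{(l)}$ be the value of $h$ on $\mathcal R_l$, and put $\Sigma=\sum_{l=i}^{j-1}h^{(l)}$. Each of the runs $\mathcal R_i,\dots,\mathcal R_{j-1}$ lowers the level by at least $\frac12C_0\sqrt{\delta h^{(l)}}$. The first term in (4.1) is therefore at least $C_0^2\delta^2\Sigma/8$.

The quantities $X$ and $\omega$ change only in moves, and in $\mathcal M_l$ they change by $O(\delta h^{(l-1)})$. Slopes are bounded by 8. Also $h^{(i-1)}\le4h^{(i)}$, because $\mathcal M_i$ is not the last move. So the second term in (4.1) is at least $-C_1\delta^2\Sigma$, where $C_1$ is an absolute constant independent of $C_0$. It suffices to take $C_0^2>8C_1$. □

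For iteration $K$ we write points as $x_K+\bar h\delta_K(0,b,c)^T$ and measure $f-f(x_K)$ in units of $\bar h\delta_K^2$. Then $H=\mathrm{diag}(1,\Omega)$ and $g_K=(1,0)^T$. In the first inequality of (2.1), $\varrho_K$ is replaced by $\varrho_K/\bar h>1/2$. Put
$$\theta=10^{-5},\qquad\beta=\theta t_{min}/2,\qquad p=(\theta,1)^T,\qquad q=(0,-1)^T.$$
Let $\ell_p$ and $\ell_q$ be the affine functions, independent of $X$, whose local expressions are $\theta b+c-\beta$ and $-c-\beta$. We answer the trials of iteration $K$ according to $\max[\ell_p,\ell_q]$.

**Lemma 6.** *The first $\lfloor\Omega/4\rfloor$ trials of iteration $K$ are null steps. At each of them the local function value is at least $-2\theta$, and one of $\ell_p,\ell_q$ strictly exceeds both the other and all the functions $\ell_z$ of Lemma 5.*

**Proof.** We show by induction that, in trial $j\le\Omega/4$, the matrix is still $\mathrm{diag}(1,\Omega)$, that $w\le1$, and that the components of $\tilde g$ satisfy
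$$1-2(j-1)/\Omega\le(\tilde g)_1\le1,\qquad|(\tilde g)_2|\le1/\Omega.\tag{4.5}$$
This holds for $j=1$. It implies $w\ge\tilde g^TH\tilde g\ge1/4$, and both components of $d$ are at most 1 in absolute value. We shall use the optimality condition of Step 4,
$$\tilde g_+^THg+\alpha\ge\tilde g_+^TH\tilde g_++\tilde\alpha_+,\quad\text{with equality if }\lambda_2>0.\tag{4.6}$$

Since $d^T(p+q)\ge-\theta$, the value at the trial point is at least
$$-t\theta/2-\beta\ge-t\theta>-c_1tw.$$
So the trial is a null step, and $\alpha=\beta/t\le\theta/2$. Each $\ell_z$ is nonpositive at $(0,0)$, is independent of $c$, and has derivative at least 1 with respect to $b$. Its value at the trial point is thus at most $-t/2$.

There is no tie between $\ell_p$ and $\ell_q$. For $j=1$ we have $d^Tp=-\theta$ and $d^Tq=0$. For $j>1$, condition (4.6) for the preceding null step shows that its subgradient $g$ satisfies $d^Tg\le\theta/2-1/4$. A tie would require $d^Tg\ge-\theta/2$.

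Consider the new aggregate. If $\lambda_2=0$, then $(\tilde g_+)_2=\lambda_3(\tilde g)_2$. If $\lambda_2>0$, both sides of (4.6) lie in $[0,1]$, and the left side is $\pm\Omega(\tilde g_+)_2$ plus a number in $[0,2\theta]$. In either case $|(\tilde g_+)_2|\le1/\Omega$. From $(\tilde g_+)_2=\pm\lambda_2+\lambda_3(\tilde g)_2$ we obtain $\lambda_2\le2/\Omega$. Hence
$$1\ge(\tilde g_+)_1\ge(1-\lambda_2)(\tilde g)_1\ge1-2j/\Omega\ge1/2,$$
which gives (4.5) for $j+1$.

The first component of $u$ is at most 1 in absolute value, and the second is $\pm1$. Since $t\le2$, it follows that $|\tilde g_+^Tv|\le6$ and $u^Tv\ge\Omega-4$. The first inequality in (2.1) would imply $1/8\le36/(\Omega-4)$, which is false. As $n_C=L=1$, the SR1 update is rejected and $i_U=0$. No correction follows, because the matrix in the original coordinates still dominates $\varrho_KI$. Thus $H$ is unchanged and $w$ does not increase. □

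**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $D>0$ and all sufficiently small $\varepsilon$, there is an infinitely differentiable $f\in\mathcal F_3$ on which the published implementation makes at least $\exp(c\varepsilon^{-2})$ descent steps and $\exp\exp(c\varepsilon^{-2})$ evaluations before it evaluates any point $y$ with $f(y)-f^*\le\varepsilon$.*

**Proof.** Take $\delta=10^7\varepsilon$ and define
$$F(y)=\max\big[\max_z\ell_z(y),\ \ell_p(y),\ \ell_q(y),\ |y|-1/3\big],$$
where $z$ ranges over the points of Lemma 5. At any such point $y$ we have $Y=0$ and $f(y)\ge f(x_K)$. Hence
$$\ell_q(y)<f(x_K)\le f(y),\qquad\ell_p(y)<(1-\theta)f(x_K)+\theta\ell_{x_K}(y)\le f(y).$$
The term $|y|-1/3$ is inactive at all prescribed points, since they lie within $0.02$ of the origin and their values are $O(\delta)$. By Lemmas 5 and 6, $F$ is therefore affine near each prescribed point, with the prescribed value and gradient. It is convex and 1-Lipschitz, and its level set $\{F\le0\}$ lies in the ball of radius $1/3$. So $F\in\mathcal F_3$.

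At the point $x_K+(0,-1/10,\theta/20)^T$, every term of $F$ is at most
$$f(x_K)-\theta\delta_K/20\le f(x_K)-4\varepsilon.$$
All prescribed values are at least $f(x_K)-2\theta\bar h\delta_K^2\ge f(x_K)-\varepsilon$.

Let $f$ be the convolution of $F$ with a smooth symmetric probability density of sufficiently small support. There are finitely many prescribed points, so their values and gradients are preserved. Also $F\le f\le F+\varepsilon$. Thus $f\in\mathcal F_3$, the algorithm follows the prescribed course, and every prescribed point has error at least $2\varepsilon$.

This course contains $K-1$ descent steps and at least $\lfloor16^{2^n-1}/4\rfloor$ null steps. Lemma 4 and $n=\lfloor10^{-14}\varepsilon^{-2}\rfloor$ give the assertion. □

## 5 Other correction parameters

In this section we replace (2.2) by a prescribed sequence $1>\varrho_1\ge\varrho_2\ge\dots>0$, and we put
$$S_k=1+\sum_{i<k}\varrho_i.$$
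The other data are arbitrary, and $\tau=0$ is now permitted. Lemmas 1 and 2 and the implications (3.1) remain valid.

Our example is the function $\delta(Z+2|X|)$ of two variables, which belongs to the family studied in Asl and Overton 2021. Its subgradients on the line $X=0$ are $\delta e(\xi)$ with $|\xi|\le2$. A positive definite $2\times2$ matrix $H$ determines numbers $h,A>0$ and $m$ by
$$e(\xi)^THe(\eta)=h+A(\xi-m)(\eta-m).$$
Then $He(m)=(0,h)^T$. We shall maintain the conditions
$$H\succeq\varrho_kI,\qquad e(2)^THe(-2)<0.\tag{5.1}$$
The second says that $h<A(4-m^2)$, so in particular $|m|<2$.

**Lemma 7.** *Let $f=\delta(Z+2|X|)$, let $x_k$ lie on the line $X=0$, and let $H_k$ satisfy (5.1) with $h>10\varrho_k$. With unit stepsizes, there is an interval of subgradients $g_k$ for which iteration $k$ consists of three null steps and a descent step along this line. Its last matrix satisfies (5.1) and has parameter $\bar h\le6\varrho_k$. All its trial points lie within $2\delta h$ of $x_k$.*

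**Proof.** By homogeneity and symmetry we may take $\delta=1$ and $m\ge0$. All errors $\alpha$ vanish. Write $H=H_k$ and put
$$q=e(-2),\qquad\xi_*=m+\frac{h}{A(2+m)}\in(m,2),\qquad p=He(\xi_*)=\frac h{2+m}(1,2)^T.$$
Then $p^Tq=0$ and $p^Te(m)=h$. Choose $g_k=e(\xi)$ with $\xi>\xi_*$. All limits below refer to $\xi\downarrow\xi_*$.

In the first trial, $d\to-p$, $g=q$ and $d^Tq>0$. This is a null step, and $\tilde g_+=e(m)$ because $-2<m<\xi$. Here $v=Hq$ and $g_k^Tv<0$, so the SR1 update is made. Its result $H'$ tends to $H-Hqq^TH/q^THq$. The kernel of this limit is spanned by $q$, and $H'e(\xi_*)\to p$.

Write $e(m)=\lambda e(\xi_*)+(1-\lambda)q$, where $\lambda=(2+m)/(2+\xi_*)>1/2$. Then
$$e(m)^TH'e(m)\to\lambda h>5\varrho_k\ge\varrho_k|e(m)|^2,$$
so no correction precedes the second trial. In that trial $d\to-\lambda p$, $g=q$ and $d^Tq\to0$, while $w\to\lambda h$. It is again a null step. Since $\tilde g_+^TH'\tilde g_+\le q^TH'q\to0$, we have $\tilde g_+\to q$.

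Whether or not an update is made, the resulting matrix satisfies $0\prec H''\preceq H'$. Hence $H''\tilde g_+\to0$ and $H''q\to0$. A correction follows, giving $\bar H=H''+\varrho_kI$ with $\bar Hq\to\varrho_kq$. Since $e(2)^Tq=-3$, this matrix satisfies (5.1). Its parameters $\bar h,\bar m$ satisfy $|\bar m|<2$ and $\bar h\le q^T\bar Hq\to5\varrho_k$.

In the third trial, $d\to\varrho_k(2,-1)^T$, $g=e(2)$ and $d^Tg\to3\varrho_k$. This is a null step with $\tilde g_+=e(\bar m)$. Now
$$\tilde g^Tv=w-d^Tu\to\varrho_k\big(5-2(2-\xi_*)\big)>0,$$
so there is no update and no further correction. The fourth direction is $-(0,\bar h)^T$, and it gives a descent step. All assertions hold for $\xi$ sufficiently close to $\xi_*$. □

**Theorem 3.** *Let Algorithm 1 use the prescribed sequence $\varrho_k$.*

*(a) For every $f\in\mathcal F_N$ and all choices of $t$, $s$ and the subgradients, $f(x_k)-f^*\le C/S_k$.*

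*(b) Let $t=1$ except in extrapolations, and let $s$ be chosen by any deterministic rule using the previous evaluations. For each $k$ there are $f\in\mathcal F_2$ and a choice of subgradients such that $f(x_k)-f^*\ge c/S_k$. If $\sum\varrho_i<\infty$, there are $f\in\mathcal F_2$ and a choice of subgradients such that $\lim f(x_k)>f^*$.*

**Proof.** (a) By (3.1), we have $w\ge\varrho_k\Delta_k^2/(4t_{max})$. The descent test then gives $1/\Delta_{k+1}-1/\Delta_k\ge c\varrho_k$ while $\Delta_{k+1}>0$. Now sum and use $\Delta_1\le1$.

(b) First apply the algorithm to $\delta(Z+2|X|)$ from $x_1=0$. Conditions (5.1) hold for $H_1=I$. They are preserved by scaling and by decreasing $\varrho_k$.

At $x_i$, consider the parameter $h$ of the last matrix of the preceding iteration, or of $H_1$ if $i=1$. If $h\le10\varrho_i$, return $\delta e(m)$. The first trial is then a descent step along the line $X=0$. Otherwise return a subgradient from Lemma 7 that differs from the preceding basic subgradient. This excludes extrapolation, and the scaling factor does not depend on which such subgradient is chosen.

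In every descent step $d$ is parallel to the $Z$-axis and $u$ to the $X$-axis. Thus $u^Td=0$, and no BFGS update occurs for any $\tau\ge0$. The last matrix of iteration $i$ has $h\le10\sigma\varrho_i$. So all points evaluated up to $x_k$ lie within
$$10\sigma t_{max}\delta S_k+20\sigma^2\delta$$
of the origin. For $\delta=c/S_k$ with a suitable $c$, this is at most $1/10$. The algorithm then behaves identically on
$$f(y)=\max[\delta(Z+2|X|),\ |y|-1/3],$$
which belongs to $\mathcal F_2$. We have $f(x_k)\ge-\delta/10$ and $f^*\le f(0,-1/5)=-\delta/5$. If the sequence $S_k$ is bounded, take $\delta=c/\sup_kS_k$ and continue the construction indefinitely. □

We draw the following conclusions.

- For the published implementation, both exponentials permitted by the convergence proof occur.
- With unit stepsizes and prescribed nonincreasing corrections, the order of the worst-case error after $k$ descent steps is determined by the sum of the corrections. No choice of $s$ or of the curvature threshold improves it.
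- Two changes restore a polynomial bound: keep $\varrho_k$ constant, and reset $H_k=I$ whenever its trace exceeds a fixed number. Theorem 3(a) then gives $O(\varepsilon^{-1})$ descent steps, and Lemma 2 gives $O(\varepsilon^{-3})$ evaluations in total.
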